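# Tail Coverage Without Target Feedback: Exact Limits of Online Conformal Prediction for Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for panel data are compared by their tail coverage, the long-run coverage of the worst-covered fraction $\delta$ of units. We determine what can be guaranteed about it when the target never reports an outcome and all labels come from $N$ sampled peers observed concurrently. Drift, serial dependence and heterogeneity are unrestricted. We introduce Peer-Adaptive Tail Calibration (PATC), which adapts to the misses of the peers instead of those of the target.

At a prescribed level, PATC attains tail coverage $1-\alpha$, with a number of peers that does not grow with the horizon. Its excess width over the best blockwise-valid sets has the minimax order. At a prescribed width, we find the exact price of not knowing the future. If sets chosen in hindsight have tail coverage $1-\alpha$, PATC asymptotically attains
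$$(1-\alpha)\,\delta^{\alpha/(1-\alpha)}$$
whenever this is at least $1/2$. For integer $1/\alpha$ no procedure guarantees more, even with unlimited peers and full target feedback. More generally, for any unit-by-unit requirement on the hindsight sets, the minimax tail coverage is given by the sharp constant in a martingale inequality.

## 1 Introduction

In a panel, prediction sets can be right on average and still fail the same units at every round. For this reason, work on conformal prediction for panels reports the coverage of the worst-covered tenth of the units (Lin et al., 2022; Batra et al., 2023).

Tu and Giesecke (2026) bring this criterion to a setting in which peers report at every round while the target reports rarely or never. Their method, W-TQA, weights peers by feature similarity and adapts its level to the target's revealed misses. Its long-run guarantee needs target feedback. With no feedback, its tail coverage on three real panels lies between $0.70$ and $0.77$ at nominal level $0.90$.

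This leaves two questions. Can peers alone guarantee the nominal tail coverage, and at what width? And how much tail coverage can be obtained by redistributing a given width across units?

There are three difficulties. The same peers steer every round, so an adaptive procedure might overfit them over a long horizon. Tail coverage is not a sum of per-round losses. Finally, the identity of the worst-covered units depends on the future, which is as unknown for the peers as for the target.

We make three contributions.

**Framework.** We treat tail coverage as a guarantee for an unknown, non-exchangeable target. It is the worst long-run coverage over all target laws whose likelihood ratio to the peer population, on whole trajectories, is at most $1/\delta$. The peers estimate it uniformly over all sequences of prediction rules, with an error independent of the horizon (Theorem 5.1).

**Prescribed level.** PATC guarantees tail coverage $1-\alpha$ with no target label and no similarity metric. Suppose each round's rules have VC dimension $d$. Over $T$ rounds, the width of PATC exceeds that of any sequence of rules valid on blocks of length $B$ by $O(\sqrt{B/T}+\sqrt{d/N})$. Both terms are necessary (Theorem 5.4 and Proposition 5.5).

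**Prescribed width.** Our main results characterize the minimax tail coverage for every unit-by-unit requirement on the hindsight sets (Theorem 5.6). They evaluate it in closed form for the basic requirement of long-run coverage $1-\alpha$ (Theorem 5.7). An explicit procedure attains this value without target feedback, and full feedback does not improve it.

## 2 Related Work

**Panel and longitudinal conformal prediction.** The methods of Lin et al. (2022) and Batra et al. (2023) adapt to the target's own errors. Tu and Giesecke (2026) allow these to be missing, and bound per-round miscoverage through the total variation terms of Barber et al. (2023). With complete calibration trajectories, one can cover a whole trajectory (Stankevičiūtė et al., 2021). Offline data also allow control of the tail of a loss distribution (Snell et al., 2023) and of the second moment of conditional miscoverage (Lee et al., 2023). Here the calibration trajectories are complete only after the last prediction. Robust validation (Cauchois et al., 2024) applies round by round, and corresponds to our benchmark with $B=1$.

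**Online conformal prediction.** Adaptive conformal inference (Gibbs and Candès, 2021) and its multigroup extension (Bastani et al., 2022) need labels from the stream they cover. So does the querying scheme of Skalse et al. (2026). Srinivas (2025), Gui et al. (2026) and Liu (2026) study the cost of coverage constraints for a single stream. We know of no earlier minimax result for tail coverage.

**Online allocation and martingale inequalities.** Several of our tools are classical.

- Theorem 5.1 adapts the Rademacher analysis of voting classifiers (Koltchinskii and Panchenko, 2002).
- The prescribed-level update is an approachability scheme (Blackwell, 1956), analyzed against the lookahead benchmark of Neely (2010).
- Reweighting hard units comes from boosting (Schapire, 2001; Zhai et al., 2021).
- Equivalences between online guarantees and martingale inequalities appear in Rakhlin and Sridharan (2017).

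Logarithmic competitive ratios are known for online load balancing (Azar et al., 1995; Kesselheim et al., 2023), and our formula has this behavior as $\alpha\to0$. The inequality behind it extends one of Hill and Kertz (1983) from the largest value of a martingale to the sum of its $k$ largest values, and our extremal martingale has the form of theirs. The reserve in Section 4 is related to threat-based trading (El-Yaniv et al., 2001) and to allocation with free disposal (Feldman et al., 2009).

## 3 Problem Formulation

A unit is a trajectory $z=(x_t,y_t)_{t\le T}$, where $x_t$ may contain its whole covariate history. The peers $Z_1,\dots,Z_N$ are independent draws from an unknown law $P$ on trajectories, which we call the population. No restriction is placed on $P$. Common shocks are allowed by conditioning on their entire path. Outcomes do not react to the sets issued.

**Observations at round $t$.** A rule $h$ maps a covariate to a prediction set. At round $t$ the procedure sees $(X_{i,t},Y_{i,t})_{i\le N}$ and selects a rule $h_t$ from a class $\mathcal H_t$. A target with covariate $x_t$ receives the set $h_t(x_t)$, and its outcome is never revealed. Write
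$$\ell_t(h,z)=\mathbf 1\{y_t\notin h(x_t)\}.$$

The classes do not depend on the peers, and each family $\{\ell_t(h,\cdot):h\in\mathcal H_t\}$ has VC dimension at most $d$, where $d\ge1$. An example is
$$h(x)=\{y:\hat s(x,y)\le b^\top\varphi_t(x)\},\qquad b\in\mathbb R^d,$$
for a score $\hat s$ and features $\varphi_t$. One feature may be the W-TQA threshold computed from a separate panel.

**Width.** Let $c_t(h)$ be the population average size of $h(x_t)$, normalized to lie in $[0,1]$. It involves covariates only, and we treat it as known at round $t$. For a sequence $h=(h_t)_{t\le T}$, put $\mathrm{Width}(h)=T^{-1}\sum_tc_t(h_t)$.

**Coverage goal.** Fix $\alpha,\delta\in(0,1)$. For a window $I$ of rounds, let $L_I(z)=|I|^{-1}\sum_{t\in I}\ell_t(h_t,z)$. The tail miscoverage on $I$ is
$$\mathrm{Tail}_I(h)=\max_{Q\le P/\delta}\mathbb E_QL_I=\min_{\theta\in[0,1]}\Big\{\theta+\frac1\delta\,\mathbb E_P(L_I-\theta)_+\Big\},\tag{1}$$
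where $Q$ ranges over probability laws. These are the standard representations of conditional value at risk (Rockafellar and Uryasev, 2002). We omit $I$ when it is the whole horizon, and call $1-\mathrm{Tail}(h)$ the *tail coverage*. Replacing $P$ by the empirical law of the peers defines $\widehat{\mathrm{Tail}}_I(h)$.

If $\mathrm{Tail}(h)\le\alpha$, then fewer than a fraction $\delta$ of the units have long-run coverage below $1-\alpha$. Moreover, every target law $Q$ satisfies
$$\mathbb E_QL\le\mathrm{Tail}(h)+\sup_A\{Q(A)-P(A)/\delta\},$$
because $\mathbb E_QL\le\theta+\int_\theta^1Q(L>s)\,ds$. The last term vanishes when the target comes from any subpopulation of mass at least $\delta$. That subpopulation may be unobserved, and may be defined by future outcomes.

## 4 The PATC Algorithm

PATC keeps a weight $w_{i,t}$ for each peer. The weight rises when the peer is missed more often than an *allowance* $a_{i,t}$, and falls otherwise. On $\mathbb R^N$ write $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$, and let $\bar u=N^{-1}\sum_iu_i$. Let $\ell_t(h)=(\ell_t(h,Z_i))_{i\le N}$.

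**Algorithm 1 (PATC).** Choose a step size $\gamma\in(0,1]$ and set $w_1=0$. For $t=1,\dots,T$:

1. Observe the current cross-section of peers.
2. Issue a rule $h_t\in\mathcal H_t$ minimizing $\lambda c_t(h)+\langle w_t,\ell_t(h)\rangle$.
3. Compute the allowances $a_t=(a_{i,t})_{i\le N}$.
4. Let $w_{t+1}$ be the Euclidean projection of $w_t+\gamma(\ell_t(h_t)-a_t)$ onto a set $\mathcal W$.

The two modes differ in $\lambda$, $\mathcal W$ and $a_t$.

**Prescribed level.** Take $\lambda=1$, a constant allowance $\alpha'$ slightly below $\alpha$, and the cone
$$\mathcal W=\{w\ge0:\ \max_iw_i\le\bar w/\delta\}.$$
The direction of $w_t$ is a guess at the least favorable target law. Its magnitude is the price of a miss in units of width.

**Prescribed width.** Here $\mathcal H_t$ contains only rules that meet a width budget for round $t$. Take $\lambda=0$ and $\mathcal W=[0,1]^N$. Assume that $k=\alpha T$ is an integer, and put
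$$\rho=\delta^{\alpha/(1-\alpha)}.$$
Each peer holds a *reserve* of $k$ numbers, all initially equal to $\delta\rho$. Let $m_{i,t}$ be the smallest number in the reserve of peer $i$ at the start of round $t$.

- If $w_{i,t}\le m_{i,t}$, set $a_{i,t}=0$.
- Otherwise set $a_{i,t}=1-m_{i,t}/w_{i,t}$, and replace one copy of $m_{i,t}$ by $w_{i,t}$.

Sets chosen in hindsight can place a peer's $k$ misses on the rounds where its weight was largest. The reserve records those weights, and the allowance pays for each increase in their sum.

In both modes a round requires one weighted empirical risk minimization and one projection.

## 5 Theoretical Guarantees

We first show that the peers can be reused over any horizon, and then treat the two modes. Proofs are in Appendix A. Fix $\beta\in(0,1)$ and put
$$\varepsilon_N=\frac{C_0}{\delta}\sqrt{\frac{d+\log(2/\beta)}{N}},$$
where $C_0$ is a sufficiently large universal constant. The guarantees in Theorems 5.4, 5.6(a) and 5.7(a) hold with probability at least $1-\beta$. They also hold with their left sides replaced by expectations.

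### 5.1 What the peers reveal

Let $D_I=\sup_h|\widehat{\mathrm{Tail}}_I(h)-\mathrm{Tail}_I(h)|$, where the supremum is over all sequences in $\prod_t\mathcal H_t$. Write $D$ when $I$ is the whole horizon.

**Theorem 5.1.** *For every $T$ and every window $I$, $\mathbb ED_I\le\varepsilon_N$. For any fixed windows $I_1,\dots,I_n$, with probability at least $1-\beta$,*
$$D\le\varepsilon_N\qquad\text{and}\qquad\frac1n\sum_{j=1}^nD_{I_j}\le\varepsilon_N .$$

In the linear example a sequence of rules has $dT$ parameters, yet the error involves only $d$. A procedure may therefore use the peers' past misses freely. The next result shows that ignoring past outcomes is costly.

Call a procedure *memoryless* if $h_t$ depends on the peers only through their covariate histories and their round-$t$ outcomes. This is the information that W-TQA uses when there is no feedback.

**Proposition 5.2.** *Suppose $\alpha T$ is an integer and $m=\lfloor\alpha(1-\delta)/\delta\rfloor\ge1$. There is a class of rules of equal width with the following property. For every memoryless procedure using this class, there is a population on which its expected tail coverage is at most $1/(m+1)$, although one fixed rule gives every unit long-run coverage at least $1-\alpha$.*

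For $\alpha=0.1$ and $\delta=0.01$ this ceiling is $0.10$. Under the same promise, Theorem 5.7 gives about $0.54$.

### 5.2 Tail coverage at a prescribed level

**Assumption 5.3 (Fallback rule).** Almost surely, each $\mathcal H_t$ contains a rule that covers all $N$ peers at round $t$.

The fallback set of Tu and Giesecke, whose threshold is the largest peer score, is such a rule. Let $B$ divide $T$, and split the horizon into $n=T/B$ consecutive blocks $I_1,\dots,I_n$.

**Theorem 5.4.** *Under Assumption 5.3, run PATC at a prescribed level with*
$$\alpha'=\alpha-\varepsilon_N-\frac4{\alpha\delta\gamma T},$$
*and suppose $\alpha'\ge\alpha/2$. Then its output $h$ satisfies $\mathrm{Tail}(h)\le\alpha$. Moreover, for all sequences $h^*\in\prod_t\mathcal H_t$,*
$$\mathrm{Width}(h)\le\mathrm{Width}(h^*)+\frac{\gamma B}2+\frac4{\alpha\sqrt\delta}\Big[\frac1n\sum_{j=1}^n\big(\mathrm{Tail}_{I_j}(h^*)-\alpha\big)_++2\varepsilon_N+\frac4{\alpha\delta\gamma T}\Big].$$

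Call $h^*$ *blockwise valid* if $\mathrm{Tail}_{I_j}(h^*)\le\alpha$ for every $j$. Such a sequence may change its rule at every round and may use full knowledge of $P$. For fixed $\alpha,\delta,\beta$ and $\gamma=(BT)^{-1/2}$, the excess width over every blockwise-valid sequence is $O(\sqrt{B/T}+\sqrt{d/N})$.

With $B=1$, validity forces miscoverage at most $\alpha\delta$ at every round. Longer blocks allow miscoverage up to $\alpha$ when misses rotate among the units. PATC exploits this without being told how persistent the misses are.

**Proposition 5.5.** *Let $\alpha\le1/4$, $\delta\le1/2$ and $2\le d\le N$, and let $\alpha B$ be an integer. Suppose a procedure has $\mathbb E\,\mathrm{Tail}(h)\le\alpha$ on every problem satisfying Assumption 5.3. Then some such problem has a blockwise-valid $h^*$ with*
$$\mathbb E\,\mathrm{Width}(h)-\mathrm{Width}(h^*)\ge\max\Big\{\frac{3\alpha\delta}{32}\sqrt{\frac BT},\ \frac1{18}\sqrt{\frac dN}\Big\}.$$

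When $B=T$, the gap between online and hindsight sets does not vanish. We now measure it exactly, in terms of coverage.

### 5.3 Tail coverage at a prescribed width

Let $\mathcal A\subseteq\{0,1\}^T$ be any nonempty set of miss patterns. It might contain the patterns with at most $\alpha T$ misses, those with at most $\alpha B$ misses per block, or those with no two consecutive misses. Call a problem *$\mathcal A$-feasible* if some $h^*\in\prod_t\mathcal H_t$ gives almost every unit a miss pattern in $\mathcal A$. Define
$$\sigma(w)=\max_{e\in\mathcal A}\sum_{t=1}^Tw_te_t,\qquad V(\mathcal A)=\sup_M\frac{\mathbb E\,\sigma(M_1,\dots,M_T)}{\delta T}.$$
The supremum is over martingales with mean $\delta$ that take finitely many values in $[0,1]$.

**Theorem 5.6.**

*(a) There is a procedure without target feedback such that, on every $\mathcal A$-feasible problem,*
$$\mathrm{Tail}(h)\le V(\mathcal A)+(\delta T)^{-1/2}+\varepsilon_N .$$

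*(b) For every $v<V(\mathcal A)$ there are classes $\mathcal H_t$ of finite VC dimension, each consisting of rules of one width $b_t$, with the following property. For every $N$, every procedure has $\mathbb E\,\mathrm{Tail}(h)\ge v$ on some $\mathcal A$-feasible population.*

*Part (b) remains true for procedures that see all past target outcomes and issue arbitrary measurable sets, subject only to $\mathbb E\,\mathrm{Width}(h)\le T^{-1}\sum_tb_t$.*

Thus $V(\mathcal A)$ is the minimax tail miscoverage, up to terms that vanish as $N\to\infty$ and then $T\to\infty$. The procedure in (a) comes from a minimax theorem and need not be efficient.

For long-run coverage the value has a closed form, and PATC attains it. PATC also needs less: the hindsight sets must have tail coverage $1-\alpha$, but need not cover every unit at that rate.

**Theorem 5.7.** *Let $k=\alpha T$ be an integer.*

*(a) Suppose $(1-\alpha)\delta^{\alpha/(1-\alpha)}\ge1/2$ and some $h^*\in\prod_t\mathcal H_t$ has $\mathrm{Tail}(h^*)\le\alpha$. Then PATC at a prescribed width, with $\gamma=T^{-1/2}$, satisfies*
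$$1-\mathrm{Tail}(h)\ \ge\ (1-\alpha)\,\delta^{\alpha/(1-\alpha)}-\frac1{\delta\sqrt T}-\frac{2\varepsilon_N}\delta .$$

*(b) If $1/\alpha$ is an integer, no procedure guarantees expected tail coverage above $(1-\alpha)\delta^{\alpha/(1-\alpha)}$. This holds even if $h^*$ misses each unit at most $k$ times, and for all the procedures allowed in Theorem 5.6(b).*

Table 1 gives some values. Minimizing the unweighted miss rate at each round keeps the average miscoverage at most $\alpha$, which yields only the bound $1-\alpha/\delta$.

*Table 1. Limiting guarantees for the worst-covered tenth of the units.*

| Hindsight tail coverage | Bound $1-\alpha/\delta$ | Optimal online guarantee |
|---|---|---|
| 0.90 | 0 | 0.697 |
| 0.95 | 0.500 | 0.842 |
| 0.98 | 0.800 | 0.935 |

As $\alpha\to0$, ignorance of the future multiplies tail miscoverage by exactly $1+\log(1/\delta)$. The underlying inequality is
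$$\mathbb E\big[\text{sum of the $k$ largest of }M_1,\dots,M_T\big]\le\delta T\,\big[1-(1-\alpha)\rho\big]\tag{2}$$
for every martingale in $[0,1]$ with mean $\delta$. The case $k=1$ is the bound of Hill and Kertz (1983).

**Scope.** Unlike Tu and Giesecke, we assume that the peers are sampled from one population, given the common shocks. Our guarantees concern time averages rather than single rounds. The prescribed-width mode takes $\alpha$ and $T$ as inputs, and its closed form is proved optimal only for integer $1/\alpha$. We have not optimized the dependence of the remainders on $\alpha$ and $\delta$, and we report no experiments.

## Appendix A. Proofs

**Conventions.** We assume that suprema over rules are measurable and that the minima in Algorithm 1 are attained. Let $\mathcal D=\{u\in[0,1/\delta]^N:\bar u=1\}$. For $g\in\mathbb R^N$ put
$$\mathrm{CVaR}(g)=\max_{u\in\mathcal D}\langle u,g\rangle=\min_\theta\Big\{\theta+\frac1\delta\,\mathbb E_N(g-\theta)_+\Big\},$$
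where $\mathbb E_N$ averages over the peers. This functional is monotone, positively homogeneous and commutes with adding constants. Its first representation gives
$$\mathbb E_Ng\le\mathrm{CVaR}(g)\le\mathrm{CVaR}(g')+\frac1\delta\,\mathbb E_N(g-g')_+\tag{3}$$
for all $g,g'$. We abbreviate $\ell_t=\ell_t(h_t)$ and $\ell_t^*=\ell_t(h_t^*)$.

### A.1 What the peers reveal

**Proof of Theorem 5.1.** For a class $\mathcal G$ of functions, let
$$\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_i\xi_ig(Z_i),$$
with independent uniform signs $\xi_i$. We use three standard facts (Boucheron et al., 2013):

- A class of indicators with VC dimension $d$ has $\mathfrak R\le C\sqrt{d/N}$.
- Composition with a 1-Lipschitz function does not increase $\mathfrak R$.
- Each one-sided uniform deviation of empirical from population means has expectation at most $2\mathfrak R$.

The rules at different rounds vary independently, so the supremum defining $\mathfrak R$ separates over rounds:
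$$\mathfrak R(\{L_I\})=\frac1{|I|}\sum_{t\in I}\mathfrak R\big(\{\ell_t(h,\cdot):h\in\mathcal H_t\}\big)\le C\sqrt{d/N}.$$
Hence $\mathcal G=\{(L_I-\theta)_+\}$, indexed by all rule sequences and all $\theta\in[0,1]$, has $\mathfrak R(\mathcal G)\le C\sqrt{d/N}+N^{-1/2}$.

This class contains the zero function, so its two-sided deviation is at most the sum of the one-sided ones. By the second form in (1),
$$\mathbb ED_I\le\frac1\delta\,\mathbb E\sup_{g\in\mathcal G}|\mathbb E_Ng-\mathbb E_Pg|\le\frac{4(C+1)}\delta\sqrt{d/N}.$$

Replacing one peer changes each $\widehat{\mathrm{Tail}}_I(h)$ by at most $1/(\delta N)$. The same is therefore true of $D$ and of $n^{-1}\sum_jD_{I_j}$. By the bounded differences inequality, each exceeds its mean by more than $\delta^{-1}\sqrt{\log(2/\beta)/(2N)}$ with probability at most $\beta/2$. ∎

Each upper bound below is first proved pathwise, with a remainder linear in $D$ and the $D_{I_j}$. Theorem 5.1 then gives both its high-probability form and its expectation form.

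**Proof of Proposition 5.2.** There are no covariates. Outcomes lie in $\{0,1,\dots,m+1\}$, and the rules are the sets $\{0,j\}$ for $1\le j\le m+1$.

For each $J\in\{1,\dots,m+1\}$ define a population $P_J$. With probability $\delta$, a unit has $y_t=J$ at every round. Otherwise it selects $\alpha T$ rounds uniformly at random. On each selected round, with probability $m\delta/(\alpha(1-\delta))\le1$, its outcome is uniform on $\{1,\dots,m+1\}\setminus\{J\}$. All its other outcomes are $0$. The rule $\{0,J\}$ misses each unit at most $\alpha T$ times.

At any single round, each nonzero label has probability $\delta$, whatever $J$ is. For a memoryless procedure, the law of $h_t$ therefore does not depend on $J$. Hence some $J$ satisfies
$$\frac1T\sum_t\mathbb P(h_t=\{0,J\})\le\frac1{m+1}.$$
The left side is the expected coverage of the units with constant outcome $J$. These have mass $\delta$, so it bounds the expected tail coverage. ∎

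### A.2 A common lower bound

Suppose a random environment, with filtration $(\mathcal F_t)$, selects the population as follows. Each unit has a constant covariate $u$ with a fixed law $\mu$. Its outcomes are $y_t=M_t(u)U_t$, where the $U_t$ are independent uniform variables on $[0,1]$, independent of everything else. We require that:

- for each $u$, the process $M_t(u)\in[0,1]$ is an $(\mathcal F_t)$-martingale;
- $\int M_t\,d\mu=\delta$ almost surely, for every $t$.

Size is Lebesgue measure.

**Lemma A.1.** *Suppose the set issued to a unit at round $t$ depends only on $\mathcal F_t$, on the peers' data through round $t$, on independent randomness, and on that unit's covariate and earlier outcomes. Then, averaging also over the environment,*
$$\mathbb E\,\mathrm{Tail}\ge1-\mathbb E\,\mathrm{Width}/\delta .$$

*Proof.* Condition on the procedure's randomness and on the peers' covariates and uniform variables. These are independent of the environment.

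Let $p_t(u)$ and $s_t(u)$ be the coverage probability and mean set size at round $t$ among units with covariate $u$. Both are $\mathcal F_t$-measurable. Given its past, such a unit's outcome is uniform on $[0,M_t(u)]$, so $M_t(u)p_t(u)\le s_t(u)$.

The law with density $M_T(u)/\delta$ relative to the population is admissible in (1). Therefore
$$1-\mathrm{Tail}\le\frac1{\delta T}\sum_t\int M_T(u)\,p_t(u)\,d\mu(u).$$
By the martingale property,
$$\mathbb E[M_T(u)p_t(u)]=\mathbb E[M_t(u)p_t(u)]\le\mathbb Es_t(u).$$
Taking expectations in the previous display proves the claim. ∎

### A.3 Tail coverage at a prescribed level

**Proof of Theorem 5.4.** Put $g_t=\ell_t-\alpha'\mathbf 1$, so that $\|g_t\|\le1$, and let $\Lambda=4/(\alpha\sqrt\delta)$. Projection is nonexpansive and $0\in\mathcal W$, so
$$\|w_{t+1}\|^2\le\|w_t\|^2+2\gamma\langle w_t,g_t\rangle+\gamma^2,\qquad\|w_{t+1}-w_t\|\le\gamma.\tag{4}$$

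*The weights are bounded.* Comparing $h_t$ with the fallback rule gives $\langle w_t,\ell_t\rangle\le1$. Every $w\in\mathcal W$ has $\|w\|^2\le\bar w^2/\delta$. Hence
$$\langle w_t,g_t\rangle\le1-\tfrac12\alpha\sqrt\delta\,\|w_t\|.$$
If $\|w_t\|\ge3/(\alpha\sqrt\delta)$, the right side is at most $-1/2$, and (4) gives $\|w_{t+1}\|\le\|w_t\|$. Otherwise $\|w_{t+1}\|\le3/(\alpha\sqrt\delta)+1\le\Lambda$. By induction, $\|w_t\|\le\Lambda$ for all $t$.

*Coverage.* If $p$ is the projection of $y$ onto a closed convex cone, then $\langle y-p,u\rangle\le0$ for all $u$ in the cone. For $u\in\mathcal D\subset\mathcal W$ this gives
$$\gamma\langle u,g_t\rangle\le\langle u,w_{t+1}-w_t\rangle.$$
Sum over $t$, use $\|u\|\le\delta^{-1/2}$, and maximize over $u$:
$$\widehat{\mathrm{Tail}}(h)\le\alpha'+\frac{\Lambda}{\sqrt\delta\,\gamma T}=\alpha-\varepsilon_N.$$
Thus $\mathrm{Tail}(h)\le\alpha-\varepsilon_N+D$.

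*Width.* Let $g_t^*=\ell_t^*-\alpha'\mathbf 1$. By the choice of $h_t$,
$$c_t(h_t)-c_t(h_t^*)\le\langle w_t,g_t^*\rangle-\langle w_t,g_t\rangle.$$
Summing the first inequality of (4) gives $-\sum_t\langle w_t,g_t\rangle\le\gamma T/2$.

Consider a block $I$ starting at round $s$. We have $\|w_t-w_s\|\le\gamma(t-s)$. Also $w_s=\bar w_su$ for some $u\in\mathcal D$, with $0\le\bar w_s\le\Lambda$. Therefore
$$\sum_{t\in I}\langle w_t,g_t^*\rangle\le\Lambda B\big(\widehat{\mathrm{Tail}}_I(h^*)-\alpha'\big)_++\frac{\gamma B(B-1)}2 .$$
The positive part is at most $(\mathrm{Tail}_I(h^*)-\alpha)_++D_I+\alpha-\alpha'$. Sum over the blocks, divide by $T$, and apply Theorem 5.1. ∎

**Proof of Proposition 5.5.** We give one problem for each term.

*The horizon term.* Use the construction of Section A.2 with $u$ uniform on $\{-1,1\}$ and $M_t(u)=\delta(1+uS_t)$. The process $S$ starts at $0$. After the first $\alpha B$ rounds of each block it takes a fair step $\pm1/b$, where $b=2\lceil\sqrt n\rceil$. It is stopped at $\pm1$. By Kolmogorov's inequality, it reaches $\pm1$ with probability at most $n/b^2\le1/4$.

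A rule assigns to each value of $u$ either $\varnothing$ or an interval $[0,q]$ with $q\le1$. This class has VC dimension $2$ and contains a fallback rule.

In each block, let $h^*$ issue $\varnothing$ to group $u$ on the $\alpha B$ rounds where $M_t(u)$ is largest, and $[0,M_t(u)]$ on the others. This sequence is blockwise valid. In a block with a step, the largest values of the two groups average $\delta+\delta/(2b)$. In any other block they average $\delta$. Hence
$$\mathbb E\,\mathrm{Width}(h^*)\le\delta(1-\alpha)-\frac{3\alpha\delta}{8b}.$$
Lemma A.1 gives $\mathbb E\,\mathrm{Width}(h)\ge\delta(1-\alpha)$. Since $b\le4\sqrt n$, the first bound holds for some realization of the environment.

*The sampling term.* Let $\kappa=\frac14\sqrt{d/N}\le\frac14$ and $p=\alpha\delta/(\frac12-\kappa)$. Then $2\alpha\delta\le p\le\delta$.

Draw $v\in\{-1,1\}^d$ uniformly. Each unit has a constant covariate $x$, uniform on $\{1,\dots,d\}$, and a constant outcome. The outcome equals $0$, $v_x$ or $-v_x$ with probabilities $1-p$, $p(\frac12+\kappa)$ and $p(\frac12-\kappa)$.

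A rule assigns to each $x$ one of $\{0,1\}$, $\{0,-1\}$ and $\{0,1,-1\}$. Size is cardinality divided by $3$. This class has VC dimension $d$ and contains a fallback rule.

Only a mass $p\le\delta$ of units can be missed, so $\mathrm{Tail}_I=\mathbb E_PL_I/\delta$ for every window. The rule $x\mapsto\{0,v_x\}$ is therefore blockwise valid, with width $2/3$.

Let $f$ and $e$ be the expected fractions of pairs $(t,x)$ at which the procedure issues the full set and the set $\{0,-v_x\}$, respectively. The expectation includes $v$. Validity gives
$$\alpha\ge\alpha(1-f)+2\kappa pe/\delta\ge\alpha(1-f+4\kappa e),$$
so $f\ge4\kappa e$.

Flipping one coordinate of $v$ changes the law of all the peers' data by Kullback–Leibler divergence
$$\frac{Np}d\,2\kappa\log\frac{1+2\kappa}{1-2\kappa}\le\frac{16Np\kappa^2}d\le\frac12.$$
By Pinsker's inequality, any guess of $v_x$ is wrong with probability at least $1/4$. Guess the sign in the issued set, tossing a coin when the set is full. This gives $e+f/2\ge1/4$.

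Combining the two inequalities, $f\ge\kappa/(1+2\kappa)\ge2\kappa/3$. The average excess width is $f/3\ge\frac1{18}\sqrt{d/N}$, so the second bound holds for some $v$. ∎

### A.4 Tail coverage at a prescribed width

**Proof of Theorem 5.6(a).** A *weighting strategy* is a family of maps $w_t:\{0,1\}^{t-1}\to[0,1]$. For a miss pattern $e\in\{0,1\}^T$, write $w(e)=(w_t(e_1,\dots,e_{t-1}))_{t\le T}$ and $|e|=\sum_te_t$. For $\theta\in[0,T]$ define
$$G(\theta,w;e)=\delta\theta+(|e|-\theta)_+-\sum_tw_t(e)e_t+\sigma(w(e)).$$
This is convex and continuous in $(\theta,w)$, which ranges over a compact convex set of finite dimension. By the minimax theorem,
$$\min_{\theta,w}\max_eG=\max_\nu\min_{\theta,w}\mathbb E_\nu G,$$
where $\nu$ ranges over laws on $\{0,1\}^T$.

Fix $\nu$. By the two representations in (1), there are $\theta\in[0,T]$ and a function $u(e)\in[0,1]$ such that $\mathbb E_\nu u=\delta$ and
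$$\delta\theta+\mathbb E_\nu(|e|-\theta)_+=\mathbb E_\nu[u\,|e|].$$
Choose $w_t=\mathbb E_\nu[u\mid e_1,\dots,e_{t-1}]$ for $t\le T+1$. This is a finitely valued martingale in $[0,1]$ with mean $\delta$, so $\mathbb E_\nu\sigma(w)\le\delta TV(\mathcal A)$. By Cauchy–Schwarz and the orthogonality of its increments,
$$\sum_t\mathbb E_\nu[(u-w_t)e_t]=\sum_t\mathbb E_\nu[(w_{t+1}-w_t)e_t]\le\sqrt{T\,\mathrm{Var}_\nu(u)}\le\sqrt{\delta T}.$$
Consequently a single pair $(\theta,w)$ satisfies
$$G(\theta,w;e)\le\delta TV(\mathcal A)+\sqrt{\delta T}\qquad\text{for every }e.\tag{5}$$

Give each peer the weight that this strategy assigns to its own past misses. Choose $h_t$ to minimize $\langle w_t,\ell_t(h)\rangle$. Almost surely every peer's pattern under $h^*$ lies in $\mathcal A$, so
$$\sum_t\langle w_t,\ell_t\rangle\le\sum_t\langle w_t,\ell_t^*\rangle\le\mathbb E_N\sigma(w).$$
Average (5) over the peers and use this inequality:
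$$\delta\theta+\mathbb E_N\Big(\sum_t\ell_t-\theta\Big)_+\le\delta TV(\mathcal A)+\sqrt{\delta T}.$$
Dividing by $\delta T$ gives $\widehat{\mathrm{Tail}}(h)\le V(\mathcal A)+(\delta T)^{-1/2}$. Passing to the population adds at most $D$. ∎

**Proof of Theorem 5.6(b).** Let $M$ be any martingale in the definition of $V(\mathcal A)$. Using successive conditional quantile functions, write $M_t=\phi_t(\zeta_1,\dots,\zeta_t)$ with independent uniform $\zeta_s$. Each $\phi_t$ is constant on the cells of a finite partition into boxes.

Let the covariate $u$ and the environment $\omega$ be independent and uniform on $[0,1)^T$. Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$, and put
$$M_t^\omega(u)=\phi_t(u_1+\omega_1,\dots,u_t+\omega_t),$$
with addition modulo $1$. For fixed $u$ this is an $(\mathcal F_t)$-martingale. For fixed $\omega$ and random $u$, it has the law of $M$. The requirements of Section A.2 therefore hold.

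Let $e^\omega(u)\in\mathcal A$ attain $\sigma(M^\omega(u))$, with ties broken in a fixed order. Define
$$h_t^\omega(u)=\begin{cases}\varnothing,&e_t^\omega(u)=1,\\ {[0,M_t^\omega(u)]},&e_t^\omega(u)=0,\end{cases}\qquad\mathcal H_t=\{h_t^\omega:\omega\in[0,1)^T\}.$$
The miss sets are described by a fixed Boolean combination of finitely many linear inequalities in $(u,y,\omega)$, so their VC dimension is finite. By translation invariance, the width $b_t$ of $h_t^\omega$ does not depend on $\omega$, and
$$\frac1T\sum_tb_t=\delta-\frac{\mathbb E\sigma(M)}T.$$

In environment $\omega$, the sequence $h^\omega$ gives each unit the pattern $e^\omega(u)\in\mathcal A$. Every one of these populations is thus $\mathcal A$-feasible.

For any procedure allowed in the statement, Lemma A.1 gives $\mathbb E\,\mathrm{Tail}\ge\mathbb E\sigma(M)/(\delta T)$ on average over $\omega$, and hence for some $\omega$. Choose $M$ so that this ratio is at least $v$. ∎

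The next lemma collects the properties of the reserve of a single peer.

**Lemma A.2.** *Apply the reserve rule to any $w_1,\dots,w_T\in[0,1]$, and let $v_1\le\dots\le v_k$ be the final reserve. These are the $k$ largest numbers among $w_1,\dots,w_T$ and $k$ copies of $\delta\rho$. Moreover,*
$$\sum_tw_ta_t=\sum_{r=1}^kv_r-k\delta\rho,\qquad\sum_ta_t\le T(1-\rho)+\rho\sum_{r=1}^k\log v_r.\tag{6}$$

*Proof.* The first assertion follows by induction on the rounds. At round $t$, the sum of the reserve increases by $(w_t-m_t)_+=w_ta_t$, which gives the identity.

At the same round, the product of the reserve is divided by $1-a_t$. Hence $\prod_t(1-a_t)=(\delta\rho)^k/\prod_rv_r$. Also $(\delta\rho)^{k/T}=(\delta\rho)^\alpha=\rho$. The arithmetic–geometric mean inequality and $e^x\ge1+x$ now give
$$\frac1T\sum_t(1-a_t)\ge\rho\exp\Big(-\frac1T\sum_r\log v_r\Big)\ge\rho-\frac\rho T\sum_r\log v_r .$$
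Rearranging proves the inequality. ∎

To obtain (2), apply the lemma with $w_t=M_t$. The allowance $a_t$ is determined by $M_1,\dots,M_t$, and $\log v_r\le0$. So the left side of (2) is at most
$$k\delta\rho+\mathbb E\sum_tM_ta_t=k\delta\rho+\mathbb E\Big[M_T\sum_ta_t\Big]\le k\delta\rho+\delta T(1-\rho),$$
which equals the right side of (2).

**Proof of Theorem 5.7(a).** For each peer let $F=\sum_t\ell_t$ be its number of misses and $A=\sum_ta_t$ its total allowance. We suppress the peer index.

*Step 1: misses in excess of the allowance.* For $u\in[0,1]$, projection onto $[0,1]$ gives
$$(w_{t+1}-u)^2\le(w_t-u)^2+2\gamma(w_t-u)(\ell_t-a_t)+\gamma^2.$$
Sum over $t$ with $\gamma=T^{-1/2}$, and take $u=0$ and $u=1$. This yields
$$(F-A)_+\le\sum_tw_t(\ell_t-a_t)+\sqrt T.$$
Average over the peers. By the choice of $h_t$ and the identity in (6),
$$\mathbb E_N(F-A)_+\le\sum_t\langle w_t,\ell_t^*\rangle-\mathbb E_N\sum_rv_r+k\delta\rho+\sqrt T.\tag{7}$$

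*Step 2: the hindsight sets.* We have $\widehat{\mathrm{Tail}}(h^*)\le\alpha+D$. Put
$$e_t=\frac\alpha{\alpha+D}\,\ell_t^*,\qquad E=\sum_te_t.$$
Then $\mathrm{CVaR}(E)\le k$. Since the weights are at most $1$, the first inequality of (3) gives
$$\sum_t\langle w_t,\ell_t^*-e_t\rangle\le\frac D{\alpha+D}\,\mathbb E_N\sum_t\ell_t^*\le TD.$$

Choose a minimizer $\tau\ge0$ in the second representation of $\mathrm{CVaR}(E)$, and put $j=k-\tau$. Then $0\le j\le k$ and $\mathbb E_N(E-\tau)_+\le\delta j$. For each peer let
$$J=\int_0^jv_{\lceil s\rceil}\,ds,$$
the sum of its $j$ smallest reserve entries, counted fractionally.

Split the peer's sequence $(e_t)$ into two nonnegative parts, with totals $\min(E,\tau)$ and $(E-\tau)_+$. The first part has entries in $[0,1]$, so its weighted sum is at most the sum of the $\tau$ largest weights. By Lemma A.2 this is at most $\sum_rv_r-J$. The weighted sum of the second part is at most $(E-\tau)_+$. Hence
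$$\sum_tw_te_t\le\sum_rv_r-J+(E-\tau)_+ .$$
Substituting into (7),
$$\mathbb E_N(F-A)_+\le k\delta\rho+\delta j-\mathbb E_NJ+\sqrt T+TD.\tag{8}$$

*Step 3: the allowances.* For $v\in(0,1]$ we have both $\rho\log v\le0$ and
$$\rho\log v\le v-\rho\,(1+\log(1/\rho)).$$
In (6), apply the second bound to the $j$ smallest entries, counted fractionally, and the first bound to the rest. This gives
$$A\le T(1-\rho)+J-j\rho\,(1+\log(1/\rho)).$$
Every reserve entry is at least $\delta\rho$, so $J\ge j\delta\rho$. Taking $\theta=j\delta\rho$ in the definition of CVaR shows that
$$\mathrm{CVaR}(J)\le\frac{\mathbb E_NJ}\delta-j\rho(1-\delta).$$
Therefore
$$\mathrm{CVaR}(A)\le T(1-\rho)+\frac{\mathbb E_NJ}\delta-j\rho\,\big(2-\delta+\log(1/\rho)\big).\tag{9}$$

*Step 4: conclusion.* Insert (8) and (9) into (3), with $g=F$ and $g'=A$. The terms in $\mathbb E_NJ$ cancel, leaving
$$\mathrm{CVaR}(F)\le T(1-\rho)+k\rho+j\Big[1-\rho\big(2-\delta+\log(1/\rho)\big)\Big]+\frac{\sqrt T+TD}\delta .$$

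The hypothesis $(1-\alpha)\rho\ge1/2$ implies $\rho\ge1/2$ and $\alpha\le1/2$. The latter gives $\delta\le\rho$. Using $\log(1/\rho)\ge1-\rho$,
$$\rho\big(2-\delta+\log(1/\rho)\big)\ge\rho(3-2\rho)=1+(2\rho-1)(1-\rho)\ge1 .$$
The bracket is thus nonpositive. Divide by $T$ and add $D$ to pass to the population:
$$\mathrm{Tail}(h)\le1-(1-\alpha)\rho+\frac1{\delta\sqrt T}+\frac{2D}\delta .$$
Theorem 5.1 completes the proof. ∎

**Proof of Theorem 5.7(b).** Let $K=1/\alpha$, so that $\rho^{K-1}=\delta$. Let $\mathcal A$ be the set of patterns with at most $k$ misses. Divide the horizon into $K$ phases of $k$ rounds.

Let $M$ be constant within phases and equal to $\delta$ in the first. At each change of phase, it is divided by $\rho$ with probability $\rho$, and is otherwise absorbed at $0$. This is a martingale with mean $\delta$, and its largest possible value is $\delta\rho^{-(K-1)}=1$.

Here $\sigma(M)$ is $k$ times the last positive value of $M$. Hence
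$$\mathbb E\sigma(M)=k\Big[\sum_{r=1}^{K-1}\rho^{r-1}(1-\rho)\,\delta\rho^{-(r-1)}+\delta\Big]=\delta T\,\big[1-(1-\alpha)\rho\big].$$
Apply the construction in the proof of Theorem 5.6(b) to this $M$. For every procedure it yields an $\mathcal A$-feasible population on which the expected tail coverage is at most $(1-\alpha)\rho$. ∎
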